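\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\DTV}{D_{TV}}
\newcommand{\DWO}{D_{W_1}}

\begin{document}
\pagestyle{plain}

\title{A Short Proof of the Error Bounds for\\ Discretized Approximate Ancestral Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discretized Approximate Ancestral Sampling (DAAS)~\cite{daas} samples a band-limited density with $N$ frequency terms by picking one of $K$ grid points and adding triangular noise. Its total variation and Wasserstein--1 errors are known to be at most $C/K^2$, with explicit constants of order $N^3$. The existing proof bounds the coefficients and the second derivative of the density, and then quotes the error theorem for linear interpolation. Here, we obtain the same constants in a few self-contained lines, without differentiating the density. The density of the sampler at $x$ is the mean of the model density at a random rounding of $x$, and an unbiased perturbation changes each Fourier term only to second order. Applied to a square root of the density, the same observation lowers the constants to order $N^2$. For total variation, the new constant is within a factor $1.3$ of the best possible.
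\end{abstract}

\section{Introduction}

An approximate sampler is most useful when its accuracy can be set in advance. For the Fourier Basis Density Model (FBM)~\cite{fbm}, whose density $p$ is a non-negative trigonometric polynomial, De la Fuente, Singh and Ball\'e~\cite{daas} proposed such a sampler. Their main theorem states that its output density $q$ is within $O(K^{-2})$ of $p$ in total variation (TV) and Wasserstein--1 divergence, where $K$ is the size of the grid.

The triangular kernel of the sampler can be read in two directions. For a fixed grid point, it is the density of the added noise. For a fixed output $x$, it is a probability distribution on the two neighboring grid points, and the mean of that distribution is $x$. The second reading gives
\begin{equation}
q(x)=\E\, p(x+Y), \qquad \E Y=0, \qquad \E Y^2\le K^{-2}.
\label{eq:idea}
\end{equation}
Passing from $p(x)$ to $q(x)$ therefore multiplies the term of frequency $\omega$ by $\E e^{i\omega Y}$, a number within $\omega^2/(2K^2)$ of $1$. Summing over the frequencies proves the theorem.

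Section~\ref{sec:related} describes the earlier proof and the sources of our ideas, and Section~\ref{sec:fbm} recalls the model. Section~\ref{sec:daas} states the theorem of~\cite{daas} and a sharper version. Section~\ref{sec:evaluation} compares proofs and constants, and Section~\ref{sec:conclusion} concludes. The short proof is given in full in Appendix~\ref{app:main}. The other appendices contain extensions that it does not need.

\section{Related work}
\label{sec:related}

The tools used in this paper are classical. We list them to give credit, and prove every fact that we use.

\textbf{Approximation by Expectations.} Writing an approximant as the mean of a function at a random point goes back to Bernstein's proof of the Weierstrass theorem; see \cite[Ch.~VII]{feller} and~\cite{cuipill}. The second-order estimate for characteristic functions is also standard \cite[Ch.~XV]{feller}.

\textbf{Stochastic Rounding and Dither.} The point $x+Y$ in \eqref{eq:idea} is the stochastic rounding of $x$, whose mean and variance are well known in computer arithmetic~\cite{elarar}. The corresponding moments for higher B-splines, used in Appendix~\ref{app:splines}, come from the theory of non-subtractive dither~\cite{lipshitz,gray}.

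\textbf{Grid-based Samplers.} Cui, Dick and Pillichshammer \cite[Lemmas~1 and~2]{cui} approximate H\"older densities by mixtures of hat functions. They use that the hat weights sum to one, and obtain rates up to first order. Marteau-Ferey, Bach and Rudi \cite[Theorem~2]{psd} bound the Hellinger error of a piecewise constant sampler through the square root of the density. Our sharper bound also uses a square root, together with the Cauchy--Schwarz step familiar from the comparison of TV and Hellinger distances.

The closest work is~\cite{daas}, which contains the only earlier proof of the theorem that we know. It identifies $q$ as the linear interpolant of $p$, bounds the Fourier coefficients through their autocorrelation form, deduces a bound on $p''$, and quotes the interpolation error theorem from~\cite{ralston}. We reach the same pointwise estimate directly, and integrate it as they do. The order $N^2$ can also be reached by combining an integral form of the interpolation error with the $L^1$ Bernstein inequality (see~\cite{queffelec}). We use neither.

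\section{Fourier Basis Density Model}
\label{sec:fbm}

Let $a_0,\dots,a_N\in\mathbb C$, not all zero, and $c_n=\sum_{j=0}^{N-n}a_ja_{j+n}^*$. The FBM is the $2$-periodic function
\begin{equation}
p(x)=\frac12+\sum_{n=1}^N\Re\bigl\{\gamma_n e^{i\pi nx}\bigr\},
\qquad \gamma_n=\frac{c_n}{c_0}.
\label{eq:p}
\end{equation}
We assume $N\ge1$, since for $N=0$ the model is uniform and the sampler below is exact. Multiplying out the square shows that $p=|A|^2$, where
\begin{equation}
A(x)=\sum_{j=0}^N \frac{a_j}{\sqrt{2c_0}}\,e^{i\omega_jx},
\qquad \omega_j=\pi\Bigl(\frac N2-j\Bigr).
\label{eq:A}
\end{equation}
This is the factorization in \cite[Appendix~A]{daas}, with the frequencies centered at zero. Thus $p\ge0$, and by \eqref{eq:p} it is a probability density on $[-1,1)$.

\section{Discretized Approximate Ancestral Sampling}
\label{sec:daas}

Throughout, $h=2/K$ and $x_k=-1+kh$ for $k\in\mathbb Z$. The sampler of~\cite{daas} has two steps.

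\subsection{Step 1: choosing a grid point}
An index $k\in\{0,\dots,K-1\}$ is drawn with probability $h\,p(x_k)$. For an integer $n$ with $0<|n|<K$,
\begin{equation}
\sum_{k=0}^{K-1}e^{i\pi nx_k}=0,
\label{eq:roots}
\end{equation}
because the ratio of this geometric sum is a $K$th root of unity other than $1$. Hence the probabilities sum to one whenever $K>N$. This includes the range $K\ge2N$ used in~\cite{daas}.

\subsection{Step 2: adding noise}
The output is $x_k+hU$, reduced modulo $2$ to $[-1,1)$, where $U$ is independent of $k$ and has density $w_1(u)=\max(0,1-|u|)$. As $p$ is periodic, wrapping the kernels around the circle is the same as summing over the whole grid. The output density is therefore
\begin{equation}
q(x)=\sum_{m\in\mathbb Z}w_1\Bigl(\frac{x-x_m}{h}\Bigr)\,p(x_m).
\label{eq:q}
\end{equation}

\subsection{Error bounds}
As in~\cite{daas}, the errors are measured by
\begin{align}
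\DTV(p,q)&=\frac12\int_{-1}^1|p(x)-q(x)|\,dx, \label{eq:tv}\\
\DWO(p,q)&=\int_{-1}^1\Bigl|\int_{-1}^x\bigl(p(s)-q(s)\bigr)\,ds\Bigr|\,dx. \label{eq:w}
\end{align}
The following is Theorem~1 of~\cite{daas}, including the explicit constants obtained in its proof.

\begin{theorem}[De la Fuente, Singh and Ball\'e]
\label{thm:main}
For every FBM $p$ with $N$ frequency terms and every $K\ge1$,
\begin{equation}
\DTV(p,q)\le\frac{C_1}{K^2},\qquad \DWO(p,q)\le\frac{C_2}{K^2},
\label{eq:bounds}
\end{equation}
where $C_2=2C_1$ and
\begin{equation*}
C_1=\frac{\pi^2}{2}\sum_{n=1}^Nn^2=\frac{\pi^2N(N+1)(2N+1)}{12}.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It does not use that $q$ has mass one, which is why no condition on $K$ appears.

Averaging $A$ in place of $p$ saves a factor of more than $N$.

\begin{theorem}
\label{thm:sharp}
If $K>N$, then \eqref{eq:bounds} holds with
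\begin{equation*}
C_1=\frac{\pi^2N^2}{6},\qquad C_2=\frac{\pi^2N^2}{3}.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Neither argument needs $q$ to agree with $p$ on the grid. Appendix~\ref{app:splines} uses this to treat the higher B-spline kernels, which~\cite{daas} proposes without an error bound.

\section{Evaluation}
\label{sec:evaluation}

\subsection{Comparing the proofs}
Table~\ref{tab:proofs} lists what each proof of Theorem~\ref{thm:main} requires. The original is already elementary, but it takes the rate $K^{-2}$ from a quoted theorem, usually proved by applying Rolle's theorem repeatedly to an auxiliary function. Two preliminary estimates supply the constant. In Appendix~\ref{app:main}, the rate comes from $\E Y=0$ and a one-line inequality for $e^{iu}$, and the coefficient bound is just the fact that $p$ is a density.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
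\label{tab:proofs}
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{Proof in~\cite{daas}} & \textbf{Appendix~\ref{app:main}}\\
\midrule
Form of $q$ & interpolant (Proposition~2) & two-point mean\\
$|\gamma_n|\le1$ & Cauchy--Schwarz (Property~5) & $p$ is a density\\
Bound on $p''$ & Property~6 & not needed\\
Rate $K^{-2}$ & quoted theorem (Property~7) & $\E Y=0$ and \eqref{eq:scalar}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparing the constants}
To guarantee $\DTV\le10^{-3}$ for $N=200$, Theorem~\ref{thm:main} asks for about $115{,}000$ grid points and Theorem~\ref{thm:sharp} for about $8{,}100$.

Little more can be gained in the TV constant. Take $a_0=1$, $a_N=i$ and all other $a_j=0$, so that $p(x)=\frac12(1+\sin\pi Nx)$, and let $K=2N$. The sine vanishes on the grid, so $q\equiv\frac12$ and $\DTV(p,q)=1/\pi$. Any $C_1$ valid for all models and all $K\ge2N$ is thus at least $4N^2/\pi$. The constant in Theorem~\ref{thm:sharp} exceeds this by the factor $\pi^3/24<1.3$. We make no such claim for $C_2$.

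\section{Conclusion}
\label{sec:conclusion}

The error bounds for DAAS follow from the mean and variance of a two-point distribution. This gives a short proof of the theorem of~\cite{daas} with its original constants. It also shows that, for a fixed accuracy, the grid only needs to grow linearly with the number of frequency terms.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{IEEEproof}
Write $x=x_k+th$ with $0\le t<1$. The sum \eqref{eq:q} reduces to $(1-t)p(x_k)+t\,p(x_{k+1})$. This is $\E\,p(x+Y)$, where $Y=-th$ with probability $1-t$ and $Y=(1-t)h$ with probability $t$. We have $\E Y=0$ and $\E Y^2=t(1-t)h^2\le K^{-2}$.

For real $u$, the bound $|e^{is}-1|\le|s|$ gives
\begin{equation}
|e^{iu}-1-iu|=\Bigl|\int_0^u(e^{is}-1)\,ds\Bigr|\le\frac{u^2}{2}.
\label{eq:scalar}
\end{equation}
Put $u=\omega Y$ and take expectations. The linear term drops out, so
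\begin{equation}
\bigl|\E e^{i\omega Y}-1\bigr|\le\tfrac12\,\omega^2\,\E Y^2 .
\label{eq:tone}
\end{equation}
Since $|\gamma_n|=\bigl|\int_{-1}^1p(s)e^{-i\pi ns}\,ds\bigr|\le\int_{-1}^1p(s)\,ds=1$,
\begin{align*}
|q(x)-p(x)|
&=\Bigl|\sum_{n=1}^N\Re\bigl\{\gamma_ne^{i\pi nx}\bigl(\E e^{i\pi nY}-1\bigr)\bigr\}\Bigr|\\
&\le\sum_{n=1}^N\frac{\pi^2n^2}{2K^2}=\frac{C_1}{K^2}.
\end{align*}
Inserting this in \eqref{eq:tv} and \eqref{eq:w} gives both bounds, as $\frac12\int_{-1}^1dx=1$ and $\int_{-1}^1(x+1)\,dx=2$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\begin{IEEEproof}
Fix $t\in[0,1)$ and put $y_k=x_k+th$. The variable $Y$ of Appendix~\ref{app:main} has the same law at all these points. Write $\|F\|^2=h\sum_{k=0}^{K-1}|F(y_k)|^2$. Since $\omega_j-\omega_l=\pi(l-j)$ and $N<K$, all cross terms vanish by \eqref{eq:roots}, and
\begin{equation}
\Bigl\|\sum_{j=0}^Nd_je^{i\omega_jx}\Bigr\|^2=2\sum_{j=0}^N|d_j|^2
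\label{eq:parseval}
\end{equation}
for any $d_j\in\mathbb C$. In particular, $\|A\|=1$.

The function $B(x)=\E A(x+Y)-A(x)$ is obtained from $A$ by multiplying its $j$th coefficient by $\E e^{i\omega_jY}-1$. As $|\omega_j|\le\pi N/2$, \eqref{eq:tone} and \eqref{eq:parseval} give $\|B\|\le\frac18\pi^2N^2\,\E Y^2$. At each point $y=y_k$,
\begin{align*}
q(y)=\E|A(y+Y)|^2&\ge|A(y)+B(y)|^2\\
&\ge p(y)-2|A(y)|\,|B(y)|.
\end{align*}
With $z_+=\max(z,0)$, the Cauchy--Schwarz inequality yields
\begin{equation*}
h\sum_{k=0}^{K-1}\bigl(p(y_k)-q(y_k)\bigr)_+\le2\|A\|\,\|B\|\le\frac{\pi^2N^2}{4}\,\E Y^2 .
\end{equation*}
The integral of the left side over $t\in[0,1)$ is $\int_{-1}^1(p-q)_+$. Both $p$ and $q$ have mass one, so $\int_{-1}^1(p-q)_+=\int_{-1}^1(q-p)_+=\DTV(p,q)$. Hence
\begin{equation}
\DTV(p,q)\le\frac{\pi^2N^2}{4}\int_0^1\E Y^2\,dt .
\label{eq:general}
\end{equation}
The last integral is $h^2/6=2/(3K^2)$, which gives $C_1$. The inner integral in \eqref{eq:w} lies between $-\int_{-1}^1(q-p)_+$ and $\int_{-1}^1(p-q)_+$. Therefore $\DWO\le2\DTV$, which gives $C_2$.
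\end{IEEEproof}

\section{Higher B-spline kernels}
\label{app:splines}

Let $w_D$ be the density of a sum of $D+1$ independent variables, each uniform on $[-\frac12,\frac12]$. Let $q_D$ be given by \eqref{eq:q} with $w_D$ in place of $w_1$.

\begin{prop}
For $D\ge1$ and $K>N$,
\begin{equation*}
\tfrac12\,\DWO(p,q_D)\le\DTV(p,q_D)\le\frac{(D+1)\,\pi^2N^2}{12K^2}.
\end{equation*}
\end{prop}

\begin{IEEEproof}
The case $D=1$ is Theorem~\ref{thm:sharp}, so let $D\ge2$ and $x=x_k+th$. Take independent $U_1,\dots,U_D$, uniform on $[-\frac12,\frac12]$. Let $J$ be the integer nearest to $S=t+U_1+\dots+U_D$, and put $U_0=J-S$. Then
\begin{equation*}
\Pr(J=l)=(w_{D-1}*w_0)(l-t)=w_D(t-l),
\end{equation*}
so $q_D(x)=\E\,p(x+Y)$ with
\begin{equation*}
Y=h(J-t)=h(U_0+U_1+\dots+U_D).
\end{equation*}
Given any one of $U_1,\dots,U_D$, the sum $S$ is still uniform modulo $1$, because it contains another uniform term. Hence $U_0$ is uniform on $[-\frac12,\frac12]$, and $U_0,\dots,U_D$ are pairwise independent. It follows that $\E Y=0$ and $\E Y^2=(D+1)h^2/12$.

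The proofs of \eqref{eq:general} and of $\DWO\le2\DTV$ used only that $q$ is a density of the form $\E\,p(x+Y)$, where $Y$ has mean zero and a law depending only on $t$. They therefore apply to $q_D$, and give the claim.
\end{IEEEproof}

\end{document}
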